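# A Short Proof of the Dynamic Regret Bound for Simplicial Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krishnan, Money, Beferull-Lozano, and Isufi state a path-length bound on the dynamic regret of their online learner for simplicial vector autoregressive models. We show that the bound is false as printed, and we give a short proof of a corrected version. We keep their assumptions of bounded signals, bounded features, uniformly positive definite and bounded autocorrelation matrices, and zero initialization. The proof sums two one-step inequalities and needs no bound on the iterates, on the minimizers, or on the gradients along the trajectory. It covers every constant step size below $2/M$, where $M$ is the assumed upper bound on the curvature of the cost. On an explicit interval containing $1/M$, it yields the printed inequality whenever the bound on the squared signal entries is at least one. Examples show that, in general, neither the step-size range nor the numerical factor of the corrected bound can be improved.**

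***Index Terms*—Dynamic regret, online gradient descent, path length, simplicial vector autoregressive model.**

## I. Introduction

Measurements from water, power, and transportation networks are time series attached to vertices, edges, and larger groups of nodes. A vector autoregressive (VAR) model [2] can describe them, but its size grows quadratically with the number of series. The simplicial complex VAR (SC-VAR) model of Krishnan et al. [1] avoids this growth by sharing filter coefficients across simplices. Building on Zaman et al. [3], it learns the coefficients by taking one gradient step per sample on an exponentially weighted least-squares cost. The main theorem of [1] bounds the dynamic regret of this learner by a multiple of the distance travelled by the optimal coefficients.

Path-length bounds go back to Zinkevich [4]. For smooth and strongly convex costs, the simplest argument we know is that of Mokhtari et al. [5]. A contraction bounds the cumulative tracking error, and a uniform gradient bound converts this error into regret. The SC-VAR learner is unconstrained, so the gradient bound must itself be proved. Accordingly, [1, App. B] unrolls a further recursion to bound the iterates, deduces a gradient bound, and imports the tracking estimate. With the correct tracking estimate, this route gives a constant that is quadratic in the condition number, whereas the constant stated in [1] is linear.

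Other arguments also need an auxiliary bound. Yang et al. [6] telescope the squared distance to the moving minimizer and absorb the gradient term by smoothness, which requires a uniform bound on that distance. Chang and Shahrampour [7] treat unconstrained problems through the squared path length. Their bound is better for small increments, but converting it to the ordinary path length requires a bound on those increments. The refinements of Zhao and Zhang [8] use several gradient steps per sample.

We telescope the squared norm of the iterate itself. For a quadratic cost, this converts tracking error into regret using only the gradient *at the origin*, which the data assumptions bound directly. The telescoping is Zinkevich's identity [4] with comparator zero, and it is akin to the energy relations of adaptive filtering [9]. The absorption step appears in [6], and the tracking estimate is that of [5]. Our addition is to link them through identity (11) below, a use that we have not seen elsewhere. The contributions are as follows.

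1) We prove a path-length bound under the data assumptions of [1] for every step size below $2/M$ (Theorem 1). The proof invokes no outside result and dispenses with the iterate and gradient bounds.
2) We recover the constant stated in [1], with its signal bound $B$ replaced by $\sqrt B$, on an explicit interval of step sizes (Corollary 1). For $B\ge1$, this implies the printed inequality on that interval.
3) We show that the printed statement cannot be proved in full. It fails for small steps, for small signals, and for some of the large steps it allows (Proposition 1). We also show that the corrected bound is asymptotically attained (Proposition 2).

Section II describes the learner, Section III states the regret bound, and Section IV examines its limits. Section V concludes, and the appendices contain the proofs.

## II. Model and Parameter Estimation

### A. Simplicial VAR Model

Fix a simplicial level with $N$ simplices, and let $\mathbf x_t\in\mathbb R^N$ be its signal at round $t$. The SC-VAR model predicts $\mathbf x_t$ by $\mathbf S_t\boldsymbol\beta$, where $\boldsymbol\beta$ holds the filter coefficients. The columns of the feature matrix $\mathbf S_t$ are obtained by applying powers of Hodge Laplacians and incidence matrices to the $P$ previous signals on this level and the adjacent ones [1, (17)]. Our upper bounds hold for arbitrary feature matrices. Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm.

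### B. Online Estimation

We number the rounds $t=1,\dots,T$, so that round $1$ is time $P$ in [1]. Let $\gamma\in(0,1)$ be the forgetting factor, $\lambda\ge0$ the ridge parameter, and $\mathbf Q\succeq\mathbf 0$ the Hodge regularizer. For a data window starting at $s_0\le1$, set

$$
\boldsymbol\Phi_t=(1-\gamma)\sum_{s=s_0}^t\gamma^{t-s}\mathbf S_s^\top(\mathbf I+\mathbf Q)\mathbf S_s,\qquad
\mathbf r_t=(1-\gamma)\sum_{s=s_0}^t\gamma^{t-s}\mathbf S_s^\top\mathbf x_s. \tag{1}
$$

Write $\mathbf A_t=\boldsymbol\Phi_t+\lambda\mathbf I$. Up to a term independent of $\boldsymbol\beta$, the cost at round $t$ is

$$
c_t(\boldsymbol\beta)=\tfrac12\boldsymbol\beta^\top\mathbf A_t\boldsymbol\beta-\mathbf r_t^\top\boldsymbol\beta. \tag{2}
$$

The learner of [1, (28)], initialized as in [1, App. B], is

$$
\boldsymbol\beta_1=\mathbf 0,\qquad
\boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\eta(\mathbf A_t\boldsymbol\beta_t-\mathbf r_t). \tag{3}
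$$

**Conventions.** This formulation resolves two inconsistencies in [1].

First, the penalty is printed there as $\lambda\|\boldsymbol\beta\|^2$, while both the update and the proof use the gradient of $\frac\lambda2\|\boldsymbol\beta\|^2$. We follow the update. For the other normalization, replace $\lambda$ by $2\lambda$ everywhere, including in (3).

Second, the window in [1] is empty at time $P$, so its autocorrelation matrix cannot then be positive definite, as is assumed. We start with a nonempty window. One may instead keep the empty round and impose the assumption only afterwards. That round incurs no regret and leaves the iterate at zero. By the triangle inequality, it cannot decrease the quantity $V[T]$ defined below, so our upper bounds also hold under this reading.

## III. Dynamic Regret Analysis

We use the assumptions of [1].

- ***A1.*** Every signal entry satisfies $|[\mathbf x_t]_n|^2\le B$.
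- ***A2.*** For $t\ge1$, the eigenvalues of $\boldsymbol\Phi_t$ lie in $[\rho_{\min},\rho_{\max})$, with $\rho_{\min}>0$.
- ***A3.*** Every feature matrix satisfies $\|\mathbf S_t\|<C$.

We abbreviate

$$
m=\lambda+\rho_{\min},\qquad M=\lambda+\rho_{\max},\qquad \kappa=M/m,\qquad G=C\sqrt{BN}.
$$

**Dynamic regret.** By ***A2***, the cost $c_t$ has the unique minimizer $\boldsymbol\beta_t^*=\mathbf A_t^{-1}\mathbf r_t$. The dynamic regret is

$$
R[T]=\sum_{t=1}^T\big[c_t(\boldsymbol\beta_t)-c_t(\boldsymbol\beta_t^*)\big]. \tag{4}
$$

The path length of the minimizers, and the same length measured from the origin, are

$$
W[T]=\sum_{t=2}^T\|\boldsymbol\beta_t^*-\boldsymbol\beta_{t-1}^*\|,\qquad V[T]=\|\boldsymbol\beta_1^*\|+W[T]. \tag{5}
$$

Theorem 1 of [1] assumes ***A1***–***A3*** and uniformly bounded increments $\|\boldsymbol\beta_t^*-\boldsymbol\beta_{t-1}^*\|$. It asserts that, for every $\eta\in(0,1/\rho_{\max}]$,

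$$
R[T]\le CB\sqrt N\,(1+\kappa)\,V[T]. \tag{6}
$$

The corrected statement needs no hypothesis on the increments.

**Theorem 1:** Assume ***A1***–***A3***. Let $0<\eta<2/M$ and $q=\max\{1-\eta m,\ \eta M-1\}$. Then, for every $T\ge1$, the learner (3) satisfies

$$
R[T]\le\frac{G\,V[T]}{(2-\eta M)(1-q)}. \tag{7}
$$

*Proof:* See Appendix A. □

A sublinear path length therefore gives sublinear regret for every $\eta\in(0,2/M)$. When $\lambda<\rho_{\max}$, this includes all step sizes allowed in [1]. The constant in (6) follows by substitution.

**Corollary 1:** Assume ***A1***–***A3***. For $\eta=1/M$, we have $R[T]\le\kappa\,G\,V[T]$. More generally, if

$$
|1-\eta M|\le\frac1{\sqrt{1+\kappa}}\qquad\text{and}\qquad\eta\le\frac2{M+m}, \tag{8}
$$

then

$$
R[T]\le C\sqrt{BN}\left(1+\frac{\lambda+\rho_{\max}}{\lambda+\rho_{\min}}\right)\big(\|\boldsymbol\beta_1^*\|+W[T]\big). \tag{9}
$$

If also $B\ge1$, then (6) holds as printed.

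*Proof:* See Appendix A. □

**Comparison with the gradient-bound argument.** For $\eta\le1/M$, the gradient bound derived in [1] is $(1+\kappa)G$ once $B$ is replaced by $\sqrt B$. Multiplying it by the tracking estimate (14) gives $(1+\kappa)GV[T]/(\eta m)$. On the same range, (7) is at most $GV[T]/(\eta m)$. Omitting the iterate and gradient bounds thus also saves a factor of at least $1+\kappa$, and this saving makes (9) possible.

## IV. Limits of the Bound

The next result explains why Theorem 1 has to differ from (6).

**Proposition 1 (Necessity of the corrections):** Each of the following occurs for an SC-VAR instance that satisfies ***A1***–***A3*** and has uniformly bounded minimizers.

a) With $B=1$, $\lambda=0$, and $\rho_{\max}=1$, inequality (6) fails for every $\eta\in(0,1/24)$ once $T$ is large. No finite constant independent of $\eta$ repairs it.

b) With $\lambda=0$, $\eta=1/M$, and $B<24^{-2}$, inequality (6) fails at $T=1$.

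c) With $B=1$, $\rho_{\max}=1$, and any prescribed $\lambda\ge0$ and $\eta\ge2/M$, the regret grows at least linearly although $V[T]\le1$. This includes $\lambda=\eta=1$, which [1] allows.

*Proof:* See Appendix B. □

Each failure corresponds to a step of the original proof. Part a) concerns [1, (84)], which states the tracking estimate without the factor $1/(1-q)$. Part b) concerns [1, (70)], which bounds $\|\mathbf x_t\|$ by $B\sqrt N$ instead of $\sqrt{BN}$. Part c) concerns the restriction $\eta\le1/M$, which is imposed in [1, (82)] but is missing from the theorem.

**Proposition 2 (Sharpness):** Fix $\lambda\ge0$, $\rho_{\max}=1$, and $0<\eta<2/M$. Over all horizons and all SC-VAR instances satisfying ***A1***–***A3*** with $V[T]>0$, the ratio of $R[T]$ to the right side of (7) has supremum one.

*Proof:* See Appendix B. □

The instances that approach this supremum have $\kappa\to1$. We do not claim that (7) is optimal for each fixed $\kappa>1$, or that (8) is the largest interval on which (9) holds.

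## V. Conclusion

Under ***A1***–***A3*** and for $0<\eta<2/M$, a path-length regret bound for the SC-VAR learner follows from two sums, one for the squared norm of the iterate and one for the tracking error. The statement printed in [1] is false in general. Its inequality does hold when $B\ge1$ and the step size satisfies (8), in particular at $\eta=1/(\lambda+\rho_{\max})$.

## Appendix A

**Proof of Theorem 1.** The weights in (1) sum to at most one, so ***A1*** and ***A3*** give $\|\mathbf r_t\|\le G$. Put $\mathbf e_t=\boldsymbol\beta_t-\boldsymbol\beta_t^*$ and $E=\sum_{t=1}^T\|\mathbf e_t\|$. Since $\mathbf A_t\boldsymbol\beta_t^*=\mathbf r_t$, the update and the regret $d_t$ of round $t$ are

$$
\boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\eta\mathbf A_t\mathbf e_t,\qquad
d_t=\tfrac12\mathbf e_t^\top\mathbf A_t\mathbf e_t. \tag{10}
$$

*Bounding $R[T]$ by $E$:* The symmetry of $\mathbf A_t$ gives

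$$
\boldsymbol\beta_t^\top\mathbf A_t\mathbf e_t=(\mathbf e_t+\boldsymbol\beta_t^*)^\top\mathbf A_t\mathbf e_t=2d_t+\mathbf r_t^\top\mathbf e_t. \tag{11}
$$

Also, $\|\mathbf A_t\mathbf e_t\|^2\le2Md_t$, because $\mathbf A_t^2\preceq M\mathbf A_t$. Squaring the update therefore yields

$$
\begin{aligned}
\|\boldsymbol\beta_{t+1}\|^2-\|\boldsymbol\beta_t\|^2
&=-2\eta\,(2d_t+\mathbf r_t^\top\mathbf e_t)+\eta^2\|\mathbf A_t\mathbf e_t\|^2\\
&\le2\eta\big[G\|\mathbf e_t\|-(2-\eta M)d_t\big].
\end{aligned} \tag{12}
$$

Over $t=1,\dots,T$, the left side sums to $\|\boldsymbol\beta_{T+1}\|^2\ge0$. Hence

$$
(2-\eta M)\,R[T]\le GE. \tag{13}
$$

*Bounding $E$ by $V[T]$:* By (10),

$$
\mathbf e_{t+1}=(\mathbf I-\eta\mathbf A_t)\mathbf e_t-(\boldsymbol\beta_{t+1}^*-\boldsymbol\beta_t^*),
$$

and ***A2*** gives $\|\mathbf I-\eta\mathbf A_t\|\le q<1$. Take norms, sum over $t<T$, and add $\|\mathbf e_1\|=\|\boldsymbol\beta_1^*\|$. This gives $E\le qE+V[T]$, that is,

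$$
E\le V[T]/(1-q). \tag{14}
$$

Inequalities (13) and (14) prove (7). □

**Proof of Corollary 1.** If $\eta\le2/(M+m)$, then $q=1-\eta m$, and

$$
\frac1{(2-\eta M)(1-q)}=\frac{\kappa}{1-(1-\eta M)^2}.
$$

This equals $\kappa$ at $\eta=1/M$ and is at most $1+\kappa$ under (8). Finally, $\sqrt B\le B$ when $B\ge1$. □

## Appendix B

**A family of instances.** Take a complex with one vertex, one time lag, filter order one, $\mathbf Q=\mathbf 0$, and $s_0=1$. All quantities are then scalars, $N=1$, and $S_t=x_{t-1}$. If $|x_t|=a>0$ for all $t\ge0$, then $\Phi_t=a^2(1-\gamma^t)$. Thus ***A1***–***A3*** hold with

$$
B=a^2,\qquad\rho_{\min}=(1-\gamma)a^2,\qquad\rho_{\max}=a^2,\qquad\text{any }C>a. \tag{15}
$$

The same examples occur on the vertex level of a filled triangle with vertex-to-edge incidence matrix $\mathbf B_1$. Use the vertex signal $x_t\mathbf 1$, the zero triangle signal, and the edge flow $a\mathbf w$, where $\mathbf w$ is a unit vector in $\operatorname{im}(\mathbf B_1^\top)$. The two feature columns $x_{t-1}\mathbf 1$ and $a\mathbf B_1\mathbf w$ are orthogonal, and each has squared norm $3a^2$. Multiply $\lambda,\rho_{\min},\rho_{\max}$ by $3$, multiply $C$ by $\sqrt3$, and divide $\eta$ by $3$. The first coefficient then follows the scalar recursion, the second stays at zero, and both sides of (6) and (7) are tripled.

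**Proof of Proposition 1.** Let $x_t=a$ for all $t$, and let $C=2a$. Then $r_t=\Phi_t$ and $\beta_t^*=\Phi_t/(\lambda+\Phi_t)\in(0,1]$. In parts a) and b), take $\lambda=0$ and $\gamma=1/2$. Then $\beta_t^*=1$, $V[T]=1$, and $\kappa=2$, so the right side of (6) is $6a^3$.

a) Let $a=1$ and $0<\eta\le1$. We have $e_1=-1$ and $e_{t+1}=(1-\eta\Phi_t)e_t$, so $e_t\to0$. Moreover,

$$
e_t^2-e_{t+1}^2\le2\eta\Phi_te_t^2=4\eta d_t.
$$

Summing gives $\lim_{T\to\infty}R[T]\ge1/(4\eta)$. This exceeds $6$ for $\eta<1/24$ and is unbounded as $\eta\to0$.

b) The first round gives $R[1]=\Phi_1/2=a^2/4$, whatever the step size. This exceeds $6a^3$ for $a<1/24$.

c) Let $a=1$, so that $M=1+\lambda$ and $A_t=M-\gamma^t$. The minimizers are nondecreasing with limit $1/M$, so $V[T]\le1$. Choose $\gamma$ with $\eta\gamma<1$. Since $\eta M\ge2$, we have $|1-\eta A_t|\ge1-\eta\gamma^t>0$, and hence

$$
|e_{t+1}|\ge(1-\eta\gamma^t)|e_t|-(\beta_{t+1}^*-\beta_t^*).
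$$

Iterating gives, for every $t$,

$$
|e_t|\ge\beta_1^*\prod_{s\ge1}(1-\eta\gamma^s)-\Big(\frac1M-\beta_1^*\Big).
$$

As $\gamma\to0$, we have $\beta_1^*\to1/M$. The product tends to one, because it lies between $1-\eta\gamma/(1-\gamma)$ and $1$. For a sufficiently small fixed $\gamma$, it follows that $|e_t|\ge1/(2M)$ for all $t$. Therefore $R[T]\ge mT/(8M^2)$. □

**Proof of Proposition 2.** The supremum is at most one by Theorem 1. For the converse, we alternate between two costs, a device also used in the examples of [5], [6]. Scalar quadratics serve as tight examples for a related tracking bound in [10].

Let $\xi_t\in\{-1,1\}$ change sign after every block of $n$ rounds, and set $x_0=1$ and $x_t=\xi_tx_{t-1}$. Use (15) with $a=1$ and $C=1+\gamma$. For fixed $T$, letting $\gamma\to0$ gives $\Phi_t\to1$ and $r_t\to\xi_t$. By continuity, both sides of (7) converge to their values for the problem

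$$
A_t=M,\qquad\beta_t^*=\xi_t/M,\qquad G=1,\qquad q=|z|,\qquad\text{where }z=1-\eta M\in(-1,1).
$$

It suffices to show that, in this problem, $R[T]/V[T]$ can approach $1/[(1+z)(1-|z|)]$.

Let $y_j$ be the value of $-\xi_te_t$ at the first round of block $j$. The error recursion gives $y_{j+1}=2/M-z^ny_j$, so $y_j\to2/[M(1+z^n)]$. The regret of block $j$ is

$$
\frac M2\,y_j^2\,\frac{1-z^{2n}}{1-z^2},
$$

and each block after the first adds $2/M$ to $V[T]$. As the number of complete blocks grows,

$$
\frac{R[T]}{V[T]}\longrightarrow\frac{1-z^n}{(1+z^n)(1-z^2)}.
$$

If $z\ge0$, letting $n\to\infty$ gives $1/(1-z^2)$. If $z<0$, taking $n=1$ gives $1/(1+z)^2$. In each case, this is the required value. □
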